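\documentclass[journal,10pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\zkm}{z_{\mathrm{KM}}}

\begin{document}

\title{The Worst-Case Final Size of an Epidemic\\ When the Infected Travel Differently}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the largest fraction of a population that can be infected in the discrete-time networked SEIR model of Butler et al., in which infected individuals have their own probability of traveling. Suppose that flows are balanced, the sampling step satisfies the well-posedness conditions, and all local reproduction numbers are at most $\cR>1$. As the initial non-susceptible fraction tends to zero, the attack rate is at most the positive root of $1-z=(1+\cR z)^{-\cR}$, for every network and every travel restriction policy. This root strictly exceeds the Kermack--McKendrick final size, and it cannot be lowered. It is approached on large directed rings with fast constant flows, by a time-varying screening policy that holds back an arbitrarily small share of infected travelers. We also find the exact worst case for a disease with any finite number of stages, when the disease parameters are constant and common to all sub-populations and each stage may be screened separately. It equals one exactly when the stages without direct recovery account for at least one secondary case.
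\end{abstract}

\section{Introduction}

The most widely used prediction of epidemic theory is the final size equation
\begin{equation}\label{eq:km}
1-z=e^{-\cR z}
\end{equation}
of Kermack and McKendrick~\cite{km}. Its positive root $\zkm$ is the fraction of a well-mixed population that is eventually infected when the reproduction number is $\cR>1$. Real populations live in cities linked by travel, and during an epidemic the sick do not travel like everyone else. Butler et al.~\cite{butler} built this feature into a networked susceptible-exposed-infected-removed (SEIR) model. The total flows are prescribed, the infected travel with their own probability, and everyone else fills the remaining seats. They studied convergence to a healthy state with a common susceptible level $\alpha\in[0,1]$, and observed in simulations that restricting flows can increase the total number of infections. This raises the question of how large that total, $1-\alpha$, can be.

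Earlier work suggests the answer $\zkm$. Equation~\eqref{eq:km} does not depend on the stage structure of the disease~\cite{maearn}. Differences between individuals do change it~\cite{andreasen}. However, Bizzotto, Ball, and Britton~\cite[Thm.~3.5, Rem.~3.3]{bbb} showed that $\zkm$ is the sharp upper bound over all multitype contact structures in which every case makes $\cR$ infectious contacts on average. For moving populations, the closest result is due to Ducasse~\cite[Thm.~1.7]{ducasse}: a diffusive SIR model with mass-action incidence and constant coefficients never infects more than its well-mixed counterpart. Mass\'e et al.~\cite{masse} obtained a final size estimate for subcritical flow networks and noted the lack of a general relation with the reproduction number. Travel bans between two stochastic communities are analyzed in~\cite{borgs}, and the sequel~\cite{butler2} to~\cite{butler} treats travel that is independent of the infection state.

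We show that when travel depends on the infection state the answer is not $\zkm$. It is the positive root of
\begin{equation}\label{eq:law}
1-z=(1+\cR z)^{-\cR}.
\end{equation}
The reason is as follows. A case wastes contacts on the recovered and also on other current cases. Selective travel can remove the second kind of waste, by keeping the prevalence low everywhere. It cannot remove the first kind, because a case recovers where it was transmitting and from then on travels like the susceptibles around it.

\subsection{Contributions}
\begin{enumerate}
\item We prove that \eqref{eq:law} bounds the attack rate of the discrete-time model of~\cite{butler}, up to an error proportional to the initial non-susceptible fraction. The balanced flows and the spread parameters may vary across nodes and time, provided $\beta_i^k/\delta_i^k\le\cR$ (Theorem~\ref{thm:seir}).
\item We prove the corresponding bound for an arbitrary finite stage structure with constant, common parameters. It is given by an explicit recursion (Theorem~\ref{thm:staged}).
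\item We show that both bounds are sharp. They are approached on large, fast directed rings by arbitrarily weak screening that depends on place, time, and stage (Theorem~\ref{thm:sharp}). The SEIR bound is also approached with constant parameters over a finite horizon, from a prepared initial state, if the infected may travel more than others (Theorem~\ref{thm:static}).
\item We identify when selective travel can defeat herd immunity entirely. For example, with presymptomatic transmission, screening of symptomatic cases alone can bring the attack rate on such rings arbitrarily close to one if the presymptomatic reproduction number exceeds one. If that number is below one, no policy on any network can do so from a small seed (Corollary~\ref{cor:pre}).
\end{enumerate}
Section~\ref{sec:model} gives the model, Section~\ref{sec:analysis} the upper bounds, and Section~\ref{sec:control} the matching constructions. Examples follow in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes.

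\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $\TT=\mathbb R/\mathbb Z$. Vector inequalities are entrywise, and $|y|$ is the sum of the entries of a vector $y\ge0$. For sub-population sizes $N_i$ we put $\pi_i=N_i/\sum_jN_j$ and $\bar q=\sum_i\pi_iq_i$. A function $V$ is \emph{homogeneous} if $V(tq)=tV(q)$ for all $t\ge0$. A concave homogeneous function is superadditive.

\section{Epidemic Models with Network Flows}\label{sec:model}

Let $F_{ij}^k\ge0$ be the flow from sub-population $j$ to $i$ at step $k$, with $F_{ii}^k=0$. Put $\gamma_j^k=\sum_iF_{ij}^k/N_j$ and $w_{ij}^k=F_{ij}^k/(\gamma_j^kN_j)$. If $\gamma_j^k=0$, let $(w^k_{ij})_i$ be any probability vector. A compartment $q$ whose members travel at rates $p=(p_i)$ has the transport term
\[
(M[p]q)_i=-p_iq_i+\sum_j\frac{N_j}{N_i}w_{ij}p_jq_j .
\]
We omit the index $k$ on right-hand sides. With sampling parameter $h>0$, the model of~\cite{butler} is
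\begin{subequations}\label{eq:seir}
\begin{align}
s_i^{k+1}&=s_i+h\big(-\beta_ix_is_i+(M[p^T]s)_i\big),\\
e_i^{k+1}&=e_i+h\big(\beta_ix_is_i-\sigma_ie_i+(M[p^T]e)_i\big),\\
x_i^{k+1}&=x_i+h\big(\sigma_ie_i-\delta_ix_i+(M[p^x]x)_i\big),\\
r_i^{k+1}&=r_i+h\big(\delta_ix_i+(M[p^T]r)_i\big),
\end{align}
\end{subequations}
where the travel rates satisfy $p_i^T(1-x_i)+p_i^xx_i=\gamma_i$. All parameters may depend on $k$, and hence may be generated by any feedback law.

\begin{assumption}\label{as:flow}
For all $i$ and $k$, $\sum_jF_{ij}^k=\sum_jF_{ji}^k$. The initial state of each node is a probability vector.
\end{assumption}

\begin{assumption}\label{as:seir}
At every node and step, $\beta_i,\sigma_i,\delta_i>0$ and $p_i^T,p_i^x\ge0$. Each of $h(\beta_i+p_i^T)$, $h(\sigma_i+p_i^T)$, and $h(\delta_i+p_i^x)$ is at most one.
\end{assumption}

These are the well-posedness conditions of~\cite{butler}, except that the last inequality is stated there with $p_i^T$. Non-negativity of $x_i$ calls for $p_i^x$.

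We also consider a disease with $m$ infected classes, with proportions $y_i=(y_{i,c})_{c\in[m]}$ at node $i$:
\begin{subequations}\label{eq:staged}
\begin{align}
s_i^{k+1}&=s_i+h\big(-s_i\beta^\top y_i+(M[p^T]s)_i\big),\\
y_{i,c}^{k+1}&=y_{i,c}+h\big(\nu_cs_i\beta^\top y_i-(Ay_i)_c+(M[p^c]y_{\cdot,c})_i\big),\\
r_i^{k+1}&=r_i+h\big(\delta^\top y_i+(M[p^T]r)_i\big),
\end{align}
\end{subequations}
subject to
\begin{equation}\label{eq:seats}
p_i^T(s_i+r_i)+\sum_cp_i^cy_{i,c}=\gamma_i .
\end{equation}
Here $\beta,\delta\in\mathbb R^m$ list the infection and recovery rates of the classes. The vector $\nu$ distributes new cases among the classes, and $A$ describes their progression.

\begin{assumption}\label{as:disease}
The data $(\beta,\delta,\nu,A)$ do not depend on the node or the step. We have $\beta\ge0$, and $\nu$ is a probability vector. The matrix $A$ is invertible, has non-positive off-diagonal entries, and satisfies $\mathbf 1^\top A=\delta^\top\ge0$. The vector $\tau=A^{-1}\nu$ is positive, and $\cR=\beta^\top\tau>1$.
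\end{assumption}

\begin{assumption}\label{as:step}
All travel rates are non-negative, $h(A_{cc}+p_i^c)\le1$, and $h(\beta_c+\delta_c+p_i^T)\le1$, for all $i$, $c$, and $k$.
\end{assumption}

Under Assumption~\ref{as:disease} the progression is a transient Markov chain. Thus $e^{-At}\ge0$ decays exponentially and $A^{-1}=\int_0^\infty e^{-At}dt\ge0$, and the same holds for principal submatrices of $A$. The entry $\tau_c$ is the mean time that a case spends in class $c$, and $\delta^\top\tau=1$. With constant common parameters, \eqref{eq:seir} is the case $y=(e,x)$, $p^e=p^T$ of \eqref{eq:staged}.

\begin{lemma}\label{lem:well}
In \eqref{eq:seir} under Assumptions~\ref{as:flow}--\ref{as:seir}, and in \eqref{eq:staged} under Assumptions~\ref{as:flow}, \ref{as:disease}, and~\ref{as:step}, the state of each node remains a probability vector and $\bar s^k$ is non-increasing.
\end{lemma}
\begin{proof}
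We use induction on $k$. The step conditions make every update a sum of non-negative terms. The reaction terms at a node sum to zero, and its transport terms sum to $-\gamma_i+\sum_jF_{ij}/N_i=0$. Finally, $\sum_i\pi_i(M[p]q)_i=0$ because $\sum_iw_{ij}=1$, so only infection changes $\bar s$.
\end{proof}

The \emph{attack rate} is $Z=1-\lim_k\bar s^k$. When the nodes reach a common susceptible level $\alpha$ we have $Z=1-\alpha$, but we make no connectivity assumption.

\begin{remark}
Rates enter the dynamics only through their products with $h$. The normalization $\gamma_i,p_i^x\le1$ of~\cite{butler} can therefore be met in all our constructions by changing the unit of time.
\end{remark}

\section{Model Analysis}\label{sec:analysis}

Susceptible and recovered individuals travel alike, so travel can mix them but cannot sort them. The next lemma expresses this fact. It is a form of the data processing inequality~\cite{csiszar}. At node $i$ let
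\[
a_i=1-hp_i^T,\qquad \hat s_i=a_is_i-hs_i\beta^\top y_i,\qquad \hat r_i=a_ir_i+h\delta^\top y_i .
\]
For \eqref{eq:seir}, read $\beta_ix_i$ and $\delta_ix_i$ in place of $\beta^\top y_i$ and $\delta^\top y_i$.

\begin{lemma}\label{lem:mix}
In either setting of Lemma~\ref{lem:well}, let $V$ be concave and homogeneous on $\mathbb R_{\ge0}^2$, and put $V^k=\sum_i\pi_iV(s_i^k,r_i^k)$. Then $V(\bar s^k,\bar r^k)\ge V^k$ and
\[
V^{k+1}-V^k\ge\sum_i\pi_i\big[V(\hat s_i,\hat r_i)-a_iV(s_i,r_i)\big].
\]
\end{lemma}
\begin{proof}
The first claim is Jensen's inequality. For the second, write
\[
\pi_i(s_i^{k+1},r_i^{k+1})=\pi_i(\hat s_i,\hat r_i)+\sum_jw_{ij}\pi_j(1-a_j)(s_j,r_j).
\]
Apply superadditivity, sum over $i$, and use $\sum_iw_{ij}=1$.
\end{proof}

\subsection{The SEIR model}
For $b\ge0$ define
\begin{equation}\label{eq:phi}
\Phi_b(S,R)=S^{\frac1{b+1}}\big(S+(b+1)R\big)^{\frac b{b+1}}.
\end{equation}
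This is a weighted geometric mean of linear forms. It is concave, homogeneous, and non-decreasing, and $\Phi_b(S,R)\ge S$.

For $\cR>1$ let $f(z)=(1-z)(1+\cR z)^{\cR}=\Phi_{\cR}(1-z,z)^{\cR+1}$. We have $f(0)=1$ and $f(1)=0$, and $f$ increases on $[0,1-1/\cR]$ and decreases afterwards. Hence \eqref{eq:law} has exactly one root $z^*$ in $(0,1)$, and $f'(z^*)<0$. At $z=\zkm$ we have $1+\cR z=1-\log(1-z)>e^z$, so $f(z)>(1-z)e^{\cR z}=1$. Therefore
\[
\zkm<z^*<1 .
\]

\begin{theorem}\label{thm:seir}
Consider \eqref{eq:seir} under Assumptions~\ref{as:flow}--\ref{as:seir}. Suppose that $\beta_i^k\le\cR\delta_i^k$ for all $i$ and $k$, where $\cR>1$. Then $\sum_i\pi_i\Phi_{\cR}(s_i^k,r_i^k)$ is non-decreasing in $k$, and
\[
(1-Z)(1+\cR Z)^{\cR}\ge(\bar s^0)^{\cR+1}.
\]
In particular, $Z\le z^*+C(1-\bar s^0)$, where $C$ depends only on $\cR$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:mix}, monotonicity follows if $\Phi_{\cR}(\hat s/a,\hat r/a)\ge\Phi_{\cR}(s,r)$ at each node. Note that $a\ge h\beta>0$. The inequality is clear if $s=0$, so let $s>0$. Put $t=h\beta x/a$, so that $t\le x<1$. Then
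\[
\hat s/a=(1-t)s,\qquad \hat r/a\ge r+t/\cR .
\]
Let $W=s+(\cR+1)r$ and $B=\cR+1-\cR s$. Since $r\le1-s-x$,
\[
W\le B-(\cR+1)x\le B(1-t).
\]
Hence $\hat W=(\hat s+(\cR+1)\hat r)/a$ satisfies
\[
\hat W\ge W+\frac{tB}{\cR}\ge W\Big(1+\frac{t}{\cR(1-t)}\Big).
\]
Bernoulli's inequality gives $\hat W^{\cR}\ge W^{\cR}/(1-t)$. Thus $(\hat s/a)\hat W^{\cR}\ge sW^{\cR}$, as required.

It follows that $\Phi_{\cR}(\bar s^k,1-\bar s^k)\ge\Phi_{\cR}(\bar s^k,\bar r^k)\ge\bar s^0$. Let $k\to\infty$. The last claim follows from the properties of $f$ above.
\end{proof}

\begin{remark}
Theorem~\ref{thm:seir} covers the proportional and on-off flow restrictions of~\cite{butler}. It also bounds the total number of infections under any vaccine roll-out in which the vaccinated travel at the rate $p^T$. In that case, apply the proof with $s$ denoting everyone never infected. Infection removes at most $h\beta xs$ from this group in one step, and $\Phi_{\cR}$ is non-decreasing.
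\end{remark}

\subsection{General stage structure}
Call class $c$ \emph{terminal} if $\delta_c>0$. Number the terminal classes $1,\dots,m'$ so that the ratios $b_c=\beta_c/\delta_c$ are non-increasing. The non-terminal classes contribute
\[
\cR_\circ=\sum_{c:\,\delta_c=0}\beta_c\tau_c
\]
to the reproduction number.

\begin{definition}\label{def:G}
Let $z\in[0,1]$ with $\cR_\circ z<1$. The \emph{$z$-path} starts at $(S,R)=(1,0)$ and solves
\begin{equation}\label{eq:path}
S'=-\beta_c\frac{S}{S+R},\qquad R'=\delta_c
\end{equation}
for a time $z\tau_c$ for each class $c$ in turn. It takes the non-terminal classes first and then the classes $1,\dots,m'$. We write its endpoint as $(1-G(z),z)$. If $\cR_\circ z\ge1$, we set $G(z)=1$.
\end{definition}

Differentiation shows that $\Phi_{b_c}$ is constant along \eqref{eq:path} for a terminal class. Thus $G(z)=1-S^{(m')}$, where $(S^{(0)},R^{(0)})=(1-\cR_\circ z,0)$ and
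\begin{equation}\label{eq:rec}
R^{(c)}=R^{(c-1)}+\delta_c\tau_cz,\qquad
\Phi_{b_c}(S^{(c)},R^{(c)})=\Phi_{b_c}(S^{(c-1)},R^{(c-1)}).
\end{equation}
With several classes no single $\Phi_b$ suffices. We instead build a function adapted to the $z$-path, together with a price $\lambda_c$ for the time spent in each class.

\begin{lemma}\label{lem:dual}
Let Assumption~\ref{as:disease} hold, and let $z\in(0,1]$ with $\cR_\circ z<1$. There exist numbers $\lambda_c\in[0,\beta_c]$ and a continuous, concave, homogeneous function $V$ on $\mathbb R^2_{\ge0}$ such that:
\begin{enumerate}
\item $V(1,0)=1$ and $V(0,R)=0$;
\item on $\{S>0\}$ the function $V$ is $C^1$, with $V_S\ge1$, $V_R\ge0$, and
\begin{equation}\label{eq:price}
\delta_cV_R-\beta_c\frac{S}{S+R}V_S\ge-\lambda_c\qquad\text{for all }c;
\end{equation}
\item $V(1-G(z),z)=1-z\lambda^\top\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
Along the $z$-path, the ratio $u=S/(S+R)$ equals one during the non-terminal classes. During terminal class $c$ it decreases strictly from $u_{c-1}$ to $u_c$, where $1=u_0>\dots>u_{m'}>0$. Set $b(u)=b_c$ on $(u_c,u_{c-1}]$ and $b(u)=b_{m'}$ on $(0,u_{m'}]$. This function is bounded and non-decreasing. Define
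\[
\mu(u)=\exp\Big(-\int_u^1\frac{dw}{w\,(1+(1-w)b(w))}\Big),\qquad
\omega(u)=\int_0^ub(w)\mu'(w)\,dw .
\]
Then $\mu$ increases from $\mu(0)=0$ to $\mu(1)=1$, and $\omega\ge0$ is non-decreasing. Also $\mu(u)/u$ is non-increasing, because $\mu'\le\mu/u$.

The function $g=\mu+(1-u)\omega$ has derivative
\[
g'=\big(1+(1-u)b\big)\mu'-\omega=\mu/u-\omega ,
\]
which is continuous and non-increasing on $(0,1]$. So $g$ is concave, with $g(0)=0$ and $g(1)=1$. Its perspective $V(S,R)=(S+R)\,g(S/(S+R))$ is concave and homogeneous and satisfies 1). Moreover,
\[
V_S=g+(1-u)g'=\mu/u\ge1,\qquad V_R=g-ug'=\omega\ge0 .
\]
Put $\lambda_c=\max_{[0,1]}(\beta_c\mu-\delta_c\omega)\in[0,\beta_c]$. This gives \eqref{eq:price}.

The derivative of $\beta_c\mu-\delta_c\omega$ is $(\beta_c-\delta_cb(u))\mu'$. The maximum is therefore attained at $u=1$ if $c$ is non-terminal, and on all of $[u_c,u_{c-1}]$ if $c$ is terminal. So \eqref{eq:price} is an equality along the $z$-path, and integration gives 3).
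\end{proof}

\begin{lemma}\label{lem:G}
Let Assumption~\ref{as:disease} hold. If $\cR_\circ<1$, then $G$ is concave and has exactly one fixed point $z^*\in(0,1)$. If $\cR_\circ\ge1$, set $z^*=1$. In both cases $G(z)>z$ on $(0,z^*)$.
\end{lemma}
\begin{proof}
Let $\cR_\circ<1$, fix $z\in(0,1]$, and take $V$ and $\lambda$ from Lemma~\ref{lem:dual}. For $z'\in[0,1]$, integrating \eqref{eq:price} along the $z'$-path gives
\[
V(1-G(z'),z')\ge1-z'\lambda^\top\tau=V(1-G(z),z)-(z'-z)\lambda^\top\tau .
\]
Bounding the left side by the tangent plane of $V$ at $(1-G(z),z)$ yields
\[
G(z')\le G(z)+(z'-z)\,(\lambda^\top\tau+V_R)/V_S .
\]
So the continuous function $G$ has a supporting line at every $z\in(0,1]$ and is concave. The claims follow because $G(z)=\cR z+O(z^2)$ near zero and $G(1)<1$.

Now let $\cR_\circ\ge1$ and $z\in(0,1)$. If $\cR_\circ z\ge1$, then $G(z)=1>z$. Otherwise $G(z)\ge\cR_\circ z\ge z$. One of these inequalities is strict, since $\cR>1$ forces $\cR_\circ>1$ or $\beta_c>0$ for some terminal class.
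\end{proof}

For the SEIR model, \eqref{eq:rec} reads $\Phi_{\cR}(1-G(z),z)=1$, so the two definitions of $z^*$ agree.

\begin{theorem}\label{thm:staged}
Consider \eqref{eq:staged} under Assumptions~\ref{as:flow}, \ref{as:disease}, and~\ref{as:step}. Let $\varepsilon=1-\bar s^0$ and $K=1+\max_c(\beta^\top A^{-1})_c$. Then
\[
Z\le G(Z)+K\varepsilon .
\]
In particular, $Z\le z^*+C\varepsilon$, where $C$ depends only on $(\beta,\nu,A)$.
\end{theorem}
\begin{proof}
We bound the total time spent in each class, and then charge the loss of $V$ to that time.

1) Averaging \eqref{eq:staged} gives $\bar y^{k+1}=\bar y^k+\nu(\bar s^k-\bar s^{k+1})-hA\bar y^k$. Summing over $k$ and applying $A^{-1}\ge0$, we get
\begin{equation}\label{eq:budget}
h\sum_{k\ge0}\bar y^k\le Z\tau+A^{-1}\bar y^0 .
\end{equation}
In particular, $\bar y^k\to0$ and $\bar r^k\to Z$.

2) The first claim is trivial if $Z=0$ or $\cR_\circ Z\ge1$. Otherwise take $V$ and $\lambda$ from Lemma~\ref{lem:dual} with $z=Z$. We show that at each node
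\begin{equation}\label{eq:node}
V(\hat s,\hat r)-aV(s,r)\ge-h\lambda^\top y .
\end{equation}
If $s=0$, the left side vanishes. Let $s>0$, so that $|y|<1$. Assumption~\ref{as:step} gives $a>0$ and $h(\beta+\delta)^\top y\le a|y|$. Hence $\hat s=s(a-h\beta^\top y)>0$ and
\[
\hat s+\hat r\le a(1-|y|)+h\delta^\top y\le a-h\beta^\top y .
\]
Therefore $s\le\hat s/(\hat s+\hat r)$. By concavity, with derivatives evaluated at $(\hat s,\hat r)$,
\[
V(\hat s,\hat r)-V(as,ar)\ge h\sum_cy_c\,(\delta_cV_R-\beta_csV_S),
\]
and \eqref{eq:node} follows from \eqref{eq:price}.

3) We have $V^0\ge\bar s^0$, $0\le\lambda\le\beta$, and $|\bar y^0|\le\varepsilon$. So Lemma~\ref{lem:mix}, \eqref{eq:budget}, and \eqref{eq:node} give
\[
V(1-Z,Z)\ge1-Z\lambda^\top\tau-K\varepsilon=V(1-G(Z),Z)-K\varepsilon .
\]
Since $V_S\ge1$, this implies $Z-G(Z)\le K\varepsilon$. Finally, if $z^*<1$, then Lemma~\ref{lem:G} gives $c_0>0$ with $z-G(z)\ge c_0(z-z^*)$ on $[z^*,1]$.
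\end{proof}

\section{Screening Control}\label{sec:control}

We now show that $z^*$ cannot be improved. A \emph{ring} consists of $n$ sub-populations of equal size $N$, with constant flows $F_{i+1,i}=\gamma N$ (indices modulo $n$) and no others. It is balanced and strongly connected, and $(M[p]q)_i=p_{i-1}q_{i-1}-p_iq_i$.

\begin{definition}
Let $\cS\subseteq[m]$ and $\eta\in(0,1)$. A \emph{screening policy of strength $\eta$ on $\cS$} is a choice of travel rates satisfying \eqref{eq:seats} such that, at every node and step, $(1-\eta)p_i^T\le p_i^c\le p_i^T$ for $c\in\cS$ and $p_i^c=p_i^T$ for $c\notin\cS$.
\end{definition}

The \emph{uniform seed} $y^0$, where $y^0>0$ and $|y^0|<1$, is the initial state $(s_i,y_i,r_i)=(1-|y^0|,y^0,0)$ at every node. Without screening, all nodes then follow the same well-mixed epidemic.

\begin{theorem}\label{thm:sharp}
Let Assumption~\ref{as:disease} hold, let $\cS=\{c:\beta_c+\delta_c>0\}$, and let $0<z<z^*$. There is $\varepsilon_0>0$ with the following property. For every uniform seed with $|y^0|\le\varepsilon_0$ and every $\eta\in(0,1)$, there exist a ring, a step $h$, and a screening policy of strength $\eta$ on $\cS$ such that Assumption~\ref{as:step} holds and $Z>z$. For the SEIR model only the class $x$ is screened, and Assumption~\ref{as:seir} holds as well.
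\end{theorem}

Together with Theorem~\ref{thm:staged}, this shows that for every disease satisfying Assumption~\ref{as:disease},
\begin{equation}\label{eq:sup}
\lim_{\varepsilon\to0}\ \sup\{Z:\bar s^0\ge1-\varepsilon\}=z^*,
\end{equation}
where the supremum is over all networks, steps, travel rates, and initial states satisfying Assumptions~\ref{as:flow} and~\ref{as:step}. This limit equals one if and only if $\cR_\circ\ge1$.

The proof rests on two lemmas. The first passes from a transport equation to a finite ring. The second shows that weak screening on a fast ring can redistribute the screened individuals among the rest of the population in any prescribed way. In both lemmas $\cS$ is an arbitrary non-empty set of classes.

\subsection{Approximation by a ring}
Let $f_q$ denote the reaction term of compartment $q$ in \eqref{eq:staged}.

\begin{lemma}\label{lem:ring}
Let $(s,y,r)$ be a smooth function on $\TT\times[0,T]$ with values in the probability simplex and $s>0$. Suppose that
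\begin{equation}\label{eq:pde}
\partial_tq+\partial_\xi(v^qq)=f_q\quad\text{for every compartment }q,\qquad\sum_qv^qq=v .
\end{equation}
Here $v$ is constant, the velocities $v^q$ are smooth and positive, and $s$, $r$, and the classes outside $\cS$ share one velocity $v^0$. On the ring with $\gamma=nv$, sample the initial state at $\xi=i/n$. Set $p_i^{c}=nv^c(i/n,kh)$ for $c\in\cS$ and $p^c_i=p^T_i$ otherwise, with $p_i^T$ determined by \eqref{eq:seats}.

Then, for every $\zeta>0$, if $n$ is large and $h$ is small depending on $n$, the state of node $i$ and $p_i^{T}/n$ at step $k$ are within $\zeta$ of $(s,y,r)$ and $v^0$ at $(i/n,kh)$, for all $i$ and all $kh\le T$.
\end{lemma}
\begin{proof}
First consider the ordinary differential equation of which \eqref{eq:staged} is the Euler scheme. Put
\[
g=1-\sum_{c\in\cS}y_c,\qquad \varphi=v-\sum_{c\in\cS}v^cy_c ,
\]
so that $p_i^T=n\varphi_i/g_i$. On the given solution, $g\ge s$ and $\varphi=v^0g$ are bounded away from zero. As coordinates use $y_c$ for $c\in\cS$, and $u_q=q/g$ for the other compartments. Since $\dot g_i=n(\varphi_{i-1}-\varphi_i)-\sum_{c\in\cS}f_c$, the equations become
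\begin{align*}
\dot y_{i,c}&=nv^c_{i-1}(y_{i-1,c}-y_{i,c})+n(v^c_{i-1}-v^c_i)y_{i,c}+f_c,\\
\dot u_{i,q}&=n\frac{\varphi_{i-1}}{g_i}(u_{i-1,q}-u_{i,q})+\frac{1}{g_i}\Big(f_q+u_{i,q}\sum_{c\in\cS}f_c\Big).
\end{align*}
The samples of the smooth solution satisfy these equations with residual $O(1/n)$. Neighboring samples differ by $O(1/n)$, and $n(v^c_{i-1}-v^c_i)$ is bounded.

Let $D(t)$ be the largest absolute error over all nodes and coordinates. While $D$ is below a fixed small constant, the error $d_i$ in any coordinate satisfies
\[
\dot d_i=nB_i(d_{i-1}-d_i)+O(D+1/n),
\]
with $B_i>0$ and constants independent of $n$. Where $|d_i|=D$, the first term does not increase $|d_i|$. Gronwall's inequality therefore gives $D=O(1/n)$ on $[0,T]$. For fixed large $n$, the Euler scheme converges uniformly on $[0,T]$ as $h\to0$.
\end{proof}

\subsection{Redistribution by weak screening}
We divide the unscreened population into cohorts $\ell\in\TT$ that never mix, and place the screened individuals among them at will. An \emph{allocation} is a family $(\rho_c)_{c\in\cS}$ of bounded measurable functions $\rho_c\ge0$ on $\TT\times[0,T]$ with $\int\rho_c\,d\ell=1$ for each $t$. Cohort $\ell$ holds masses $S$, $Y=(Y_c)$, and $R$, where $Y_c=\rho_c\bar Y_c(t)$ for $c\in\cS$. Put $P=S+|Y|+R$ and $I=S\beta^\top Y/P$. The \emph{cohort system} is
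\begin{equation}\label{eq:cohort}
\begin{gathered}
\partial_tS=-I,\qquad\partial_tR=\delta^\top Y,\qquad
\partial_tY_c=\nu_cI-(AY)_c\quad(c\notin\cS),\\
\frac{d\bar Y_c}{dt}=\int_\TT\big(\nu_cI-(AY)_c\big)d\ell\quad(c\in\cS).
\end{gathered}
\end{equation}
Initially $S=1-|y^0|$ and $R=0$, with $Y_c=y^0_c$ for $c\notin\cS$ and $\bar Y_c=y_c^0$ for $c\in\cS$.

The function $I$ is globally Lipschitz on the non-negative orthant, so \eqref{eq:cohort} has a unique non-negative solution. We have $S>0$ because $I\le S\max_c\beta_c$, and $\int P\,d\ell=1$. The vector of totals $\bar Y=\int Y\,d\ell$ satisfies
\begin{equation}\label{eq:totals}
\bar Y(t)=e^{-At}y^0+\int_0^te^{-A(t-t')}\nu\int_\TT I(\ell,t')\,d\ell\,dt'>0 .
\end{equation}

\begin{lemma}\label{lem:real}
Let Assumption~\ref{as:disease} hold and fix a uniform seed. Suppose that some allocation gives $1-\int S(\ell,T)\,d\ell>z$. Then for every $\eta\in(0,1)$ there is a ring on which, for all small $h$, some screening policy of strength $\eta$ on $\cS$ satisfies Assumption~\ref{as:step} and gives $Z>z$. Its travel rates are bounded independently of $h$.
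\end{lemma}
\begin{proof}
1) By Gronwall's inequality, the solution of \eqref{eq:cohort} in $L^1(\TT)$ depends continuously on $\rho\in L^1(\TT\times[0,T])$. We may therefore assume that each $\rho_c$ is smooth and positive, with $\rho_c(\cdot,0)=1$. The solution is then smooth, $Y_c>0$ for $c\in\cS$, and $P(\cdot,0)=1$.

2) For $c\in\cS$, the function $\nu_cI-(AY)_c-\partial_tY_c$ has zero mean in $\ell$. It thus has a smooth primitive $J_c$ on $\TT\times[0,T]$, that is,
\[
\partial_tY_c+\partial_\ell J_c=\nu_cI-(AY)_c .
\]
After subtracting a constant we may assume that $J_c<0$. This is where the ring is used: any redistribution can be produced by delays alone. Put $J=\sum_{c\in\cS}J_c$. Summing all the equations gives $\partial_tP+\partial_\ell J=0$.

3) For a constant $v$, define
\[
\xi(\ell,t)=\ell+\int_0^t\big(v-J(\ell,t')\big)\,dt' .
\]
Then $\partial_\ell\xi=P>0$, so $\ell\mapsto\xi$ is a diffeomorphism of $\TT$ for each $t$. At the point $(\xi(\ell,t),t)$ define
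\[
(s,y,r)=(S,Y,R)/P,\qquad v^0=v-J,\qquad v^c=v^0+J_c/y_c\quad(c\in\cS).
\]
For a mass $Q=Pq$, the chain rule gives $\partial_tQ=P\,[\partial_tq+\partial_\xi(v^0q)]$. Also $\partial_\ell J_c=P\,\partial_\xi J_c$ and $I=Ps\beta^\top y$. Hence \eqref{eq:pde} holds, with total flux $v^0+J=v$. The initial state is the uniform seed, and $\int s\,d\xi=\int S\,d\ell$.

4) As functions of $(\ell,t)$, neither $J$ nor $J_c/y_c$ depends on $v$. For large $v$ we therefore have $0<(1-\eta)v^0<v^c<v^0$ everywhere. Apply Lemma~\ref{lem:ring} with $\zeta$ small. Up to step $k_1=\lfloor T/h\rfloor$ it gives a screening policy of strength $\eta$, with $\bar s^{k_1}<1-z$. Afterwards, set all travel rates equal to $\gamma$. The rates are bounded independently of $h$, so the step conditions hold for small $h$. Lemma~\ref{lem:well} gives $Z>z$.
\end{proof}

\subsection{The extremal policy}
\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
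We construct an allocation for Lemma~\ref{lem:real}. Cohorts are led along the $z$-path at low prevalence, with staggered starting times. Since $G(z)>z$, each cohort produces more cases than it needs to receive.

1) \emph{The schedule.} If $\cR_\circ z<1$, let $d_c=z\tau_c$ for $c\in\cS$. Otherwise, take these durations but shorten the non-terminal ones so that $\sum_{\delta_c=0}\beta_cd_c\in(z,1)$. In both cases $d_c\le z\tau_c$. Run \eqref{eq:path} with the durations $d_c$, in the order of Definition~\ref{def:G}, over a total time $D=\sum_{c\in\cS} d_c$. Then $S$ stays positive. By Lemma~\ref{lem:G} in the first case, and by construction in the second, the rate $\iota=-S'$ has integral $z_0>z$. Fix $z<z_2<z_1<z_0$.

2) \emph{Exposure of one cohort.} Let $\vartheta>0$ and $\Delta=D/\vartheta$. A cohort \emph{started at time $t_0$} holds no screened individuals outside $[t_0,t_0+\Delta]$. At a time $t$ in this interval, it holds mass $\vartheta$ of the class scheduled at time $\vartheta(t-t_0)$, and no other screened class.

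The unscreened classes neither transmit nor recover, so $(S,R)=(1-|y^0|,0)$ at time $t_0$. Their inflow is $O(\vartheta)$ and their own dynamics are exponentially stable. Their mass is therefore $O(\vartheta+|y^0|)$ at all times. In the time variable $\vartheta(t-t_0)$, the pair $(S,R)$ thus solves \eqref{eq:path} with the denominator increased by $O(\vartheta+|y^0|)$. By continuous dependence we can fix $\vartheta$ and $\varepsilon_0$ so that
\begin{equation}\label{eq:inc}
I\ge\frac{z_1}{z_0}\,\vartheta\,\iota\big(\vartheta(t-t_0)\big)\qquad\text{on }[t_0,t_0+\Delta],
\end{equation}
for every $t_0\ge0$ and every seed with $|y^0|\le\varepsilon_0$. The right side has integral $z_1$.

3) \emph{Starting times.} Since $\tau>0$, we can choose $L$ and then $\chi>0$ such that
\[
z_1\int_0^Le^{-At}\nu\,dt\ge z_2\tau,\qquad z_2e^{-\chi(\Delta+L)}>z .
\]
Let $\ell_0>0$ be small. Start cohort $\ell\in[\ell_0,1)$ at time $\chi^{-1}\log(\ell/\ell_0)$, and let $T=\chi^{-1}\log(1/\ell_0)$. Cohorts are then started at the increasing rate $\psi(t)=\chi\ell_0e^{\chi t}$. The total mass $U_c(t)$ of class $c\in\cS$ that they hold satisfies
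\begin{equation}\label{eq:demand}
U_c(t)\le\vartheta\,(d_c/\vartheta)\,\psi(t)\le z\tau_c\psi(t).
\end{equation}
The cohorts $\ell\in[0,\ell_0)$ receive the surplus, $Y_c=\max\{\bar Y_c-U_c,0\}/\ell_0$, where $\bar Y$ is defined by \eqref{eq:totals}. Together with the first line of \eqref{eq:cohort}, this is a Lipschitz system, so it has a solution on $[0,T]$.

4) \emph{The surplus is positive.} For $t\le\Delta+L$ we have $\bar Y_c(t)\ge y_c^0e^{-A_{cc}(\Delta+L)}$. This exceeds the right side of \eqref{eq:demand} if $\ell_0$ is small. For $\Delta\le t\le T$, \eqref{eq:inc} gives $\int I\,d\ell\ge z_1\psi(t-\Delta)$. Hence, for $\Delta+L\le t\le T$, \eqref{eq:totals} gives
\[
\bar Y(t)\ge z_1\psi(t-\Delta-L)\int_0^Le^{-At'}\nu\,dt'\ge z_2e^{-\chi(\Delta+L)}\psi(t)\,\tau>z\,\psi(t)\,\tau .
\]
So $\bar Y_c>U_c$ on $[0,T]$, and $\int Y_c\,d\ell=\bar Y_c$ for $c\in\cS$. The same identity follows for the unscreened classes, because both sides solve the same linear system. Thus $\rho_c=Y_c/\bar Y_c$ is an allocation, and we have constructed its solution of \eqref{eq:cohort}.

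By time $T$, all cohorts with $\ell_0\le\ell\le e^{-\chi\Delta}$ have finished. Therefore
\[
1-\int S(\ell,T)\,d\ell\ge z_1\big(e^{-\chi\Delta}-\ell_0\big)>z
\]
for small $\ell_0$. Lemma~\ref{lem:real} completes the proof.
\end{proof}

\begin{remark}\label{rem:fast}
Weak screening needs fast travel to have this effect. Consider the continuous-time version of \eqref{eq:seir} with constant common parameters and $s_i(0)>0$. Write $p_i^T=\phi_i\gamma_i$. Applying $w\ge1+\log w$ to $w=\phi_js_j/s_i$ and using balance gives
\[
\frac d{dt}\sum_i\pi_i\log s_i\ge-\beta\bar x-\sum_i\pi_i\gamma_i(\phi_i-1-\log\phi_i).
\]
Under screening of strength $\eta$ we have $0\le\phi_i-1\le\eta x_i/(1-\eta)$. Since $\delta\int\bar x\,dt\le Z$, it follows for $\gamma_i\le\gamma$ that
\[
\log(1-Z)\ge\sum_i\pi_i\log s_i(0)-\Big(\cR+\frac{\gamma\eta^2}{2\delta(1-\eta)^2}\Big)Z .
\]
For $\eta=0$ this is Ducasse's argument~\cite{ducasse}, and it recovers the bound $\zkm$ as $s_i(0)\to1$.
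\end{remark}

\subsection{Constant parameters}
If the infected may travel more than others, the SEIR bound is approached without any time variation.

\begin{theorem}\label{thm:static}
Consider \eqref{eq:seir} with constant common $\beta,\sigma,\delta$ and $\cR=\beta/\delta>1$. Let $0<z<z^*$ and $\varepsilon>0$. There exist a ring, a step $h$, constants $p_i^x\ge\gamma$, an initial state with $\bar s^0\ge1-\varepsilon$, and a time $k_1$ such that Assumptions~\ref{as:flow}--\ref{as:seir} hold up to step $k_1$ and $\bar s^{k_1}<1-z$.
\end{theorem}
\begin{proof}
1) We seek a stationary solution of \eqref{eq:pde} on the real line, with $v=1$ and $v^x=\kappa(\xi)\ge1$. Its fluxes $(S,E,X,R)=(v^0s,v^0e,\kappa x,v^0r)$ sum to one, and $v^0=(1-X)/(1-x)\in[S,1]$. They solve
\begin{equation}\label{eq:stat}
S'=-\beta sx,\quad E'=\beta sx-\sigma e,\quad X'=\sigma e-\delta x,\quad R'=\delta x .
\end{equation}
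For $\kappa=1$ this is the classical SEIR system. Since $\cR>1$, the unstable manifold of $(1,0,0,0)$ contains a positive solution on $(-\infty,0]$ that stays within any given small distance $\zeta$ of that point. Continue it to $\xi>0$ with $\kappa=1/\zeta$.

Let $\Phi=\Phi_{\cR}(S,R)$ and $u=S/(S+R)$. From \eqref{eq:phi}, $\partial_R\Phi=\cR u\,\partial_S\Phi\in[0,\cR]$. Also $s=S(1-x)/(S+E+R)$. Hence
\[
\Phi'=\partial_R\Phi\,(1-s/u)\,R',\qquad 0\le1-s/u\le x+E/S .
\]
So $\Phi$ is non-decreasing. As $\Phi^{\cR+1}\le(1+\cR)^{\cR}S$, the flux $S$ is bounded below uniformly in small $\zeta$. Moreover, $x\le\zeta$ and $E'\le\beta\zeta-\sigma E$, so $E=O(\zeta)$. Therefore $\Phi=1+O(\zeta)$ on $[0,\infty)$.

By \eqref{eq:stat}, $x$ and $e$ are integrable on $[0,\infty)$. The derivatives are bounded, so $E,X\to0$, and $s$ and $S$ tend to a common limit $S_\infty$. We must have $S_\infty\le1/\cR$, since otherwise $(E+X)'=(\beta s-\delta)x$ would eventually be positive. Together with $f(1-S_\infty)=1+O(\zeta)$, this gives $1-S_\infty\to z^*$ as $\zeta\to0$.

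Fix $\zeta<\varepsilon$ and $L$ with $S(0)-S(L)>z$. Replace $\kappa$ by a smooth function with values in $[1,1/\zeta]$ that equals one outside $[0,L]$, and equals $1/\zeta$ inside except very near the endpoints. The inequality persists by continuous dependence.

2) Identify the endpoints of $[-T-1,L+2]$ to form a circle of length $\Lambda=T+L+3$. As initial state, take the stationary solution on $[-T-1,L+1]$. Join its ends smoothly over $[L+1,L+2]$, staying in the simplex with $s>0$.

Keep the state stationary on $[0,L]$. On the complementary arc all velocities equal one. There we solve the classical SEIR system along the lines $\xi-t=\text{const}$, with the stationary inflow at $\xi=L$. For $t\le T$ the result agrees with the stationary solution on $[-1,0]$ and $[L,L+1]$. We thus obtain a smooth solution of \eqref{eq:pde} on the circle.

The total incidence on $[0,L]$ is $S(0)-S(L)$ per unit time. So the mean of $s$ is at least $(1-\zeta)(T+1)/\Lambda$ at time zero, and at most $1-(S(0)-S(L))T/\Lambda$ at time $T$. For large $T$ these numbers are above $1-\varepsilon$ and below $1-z$, respectively. Rescale the circle to unit length and apply Lemma~\ref{lem:ring}. The resulting rates $p_i^x$ are constant in time.
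\end{proof}

\section{Examples}\label{sec:examples}

For the SEIR model, the roots of \eqref{eq:km} and \eqref{eq:law} compare as follows. The first column uses the spread parameters of the simulations in~\cite{butler}.
\[
\begin{array}{c|ccc}
\cR&0.5/0.34&2&3\\\hline
\zkm&0.563&0.797&0.940\\
z^*&0.610&\sqrt3/2\approx0.866&0.984
\end{array}
\]

Unlike $\zkm$, the worst case depends strongly on the stage structure. Suppose that the infectious period consists of $m$ identical consecutive stages. Then $\cR_\circ=(1-1/m)\cR$, so $z^*=1$ exactly when $m\ge2$ and $\cR\ge m/(m-1)$. For $\cR=1.5$ we have $\zkm\approx0.58$ for every $m$, whereas $z^*$ is about $0.63$ for $m=1$, about $0.91$ for $m=2$, and $1$ for $m\ge3$. If recovery occurs only from a non-infectious convalescent stage, then $\cR_\circ=\cR$ and $z^*=1$ for every $\cR>1$. In these examples the extremal policy must tell the stages apart. In the next one it needs only to detect symptoms.

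\begin{corollary}\label{cor:pre}
Consider the SEIR model with constant common parameters in which the exposed also transmit, so that the incidence is $s(\beta_ee+\beta_xx)$. Put $\cR_\circ=\beta_e/\sigma$ and $b=\beta_x/\delta$, and suppose that $\cR_\circ+b>1$.
\begin{enumerate}
\item If $\cR_\circ<1$, then under Assumptions~\ref{as:flow} and~\ref{as:step} we have $Z\le z^*+C(1-\bar s^0)$, where $z^*$ is the root in $(0,1)$ of
\[
(1-z)(1+bz)^b=(1-\cR_\circ z)^{b+1}.
\]
\item If $\cR_\circ>1$, then for every uniform seed, $z<1$, and $\eta\in(0,1)$, there exist a ring, a step $h$, and a screening policy of strength $\eta$ on the class $x$ alone such that Assumption~\ref{as:step} holds and $Z>z$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part 1) is Theorem~\ref{thm:staged} combined with \eqref{eq:rec}. For part 2), apply Lemma~\ref{lem:real} with $\cS=\{x\}$ and the allocation that is uniform on $[0,\ell_0)$, where $\ell_0<1-z$. Every other cohort contains only susceptible and exposed individuals, and obeys
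\[
S'=-\beta_e\frac{SE}{S+E},\qquad E'=\beta_e\frac{SE}{S+E}-\sigma E .
\]
This is the classical model in which removed individuals leave the mixing population~\cite{gleissner}. We have $(E/S)'=(\beta_e-\sigma)E/S$, so $E/S\to\infty$ and $S\to0$. Hence $1-\int S(\ell,T)\,d\ell>z$ for large $T$.
\end{proof}

The bound in part 1) is sharp when both classes can be screened. We do not claim that it is sharp when only $x$ can.

\section{Conclusion}\label{sec:conclusion}

We have determined the worst-case attack rate \eqref{eq:sup} over all balanced flow networks when travel depends on the infection state. For the SEIR model it is the root of $1-z=(1+\cR z)^{-\cR}$. For a general stage structure it is given by \eqref{eq:rec}, and it is below one exactly when $\cR_\circ<1$. The Kermack--McKendrick value is therefore not a worst case, even when all sub-populations are identical.

The upper bounds hold for every balanced network, but the networks that approach them are large, directed, and fast, and we do not suggest that they are typical. Three questions remain open: the worst case on a given network, the worst case for constant symmetric flows, and whether constant flows with constant rates $p_i^x\le\gamma_i$ can exceed $\zkm$ in continuous time.

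\end{document}
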